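\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\R}{\mathfrak{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\h}{\widehat}
\newcommand{\e}{\varepsilon}
\newcommand{\avg}{\frac1m\sum_{i=1}^m}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\two}[1]{[\![#1]\!]}

\title{Weighted Rademacher Complexities Determine\\ How Much Linear Hypothesis Sets Overfit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

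\begin{abstract}
Rademacher complexity bounds the gap between test and training loss only up to a factor, which is decisive when the complexity is as large as the loss. We show that, for linear predictors, weighting the sample points removes this factor. On a sample of size $m$, and up to an additive error $m^{-c}$, the gap of every predictor in an arbitrary set is at most the Rademacher complexity of the set weighted by that predictor's own loss slopes. For convex sets we prove a converse, which gives a formula for the minimum training loss in terms of weighted Rademacher complexities. The labels are arbitrary and the dimension may be exponential in a power of $m$. The features may come from any mixture of log-concave distributions and Lipschitz images of Gaussians, subject to a moment bound. This includes heavy-tailed and heteroscedastic data for which Gaussian universality is false.
\end{abstract}

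\section{Introduction}

Support vector machines, logistic regression and the Lasso all minimize a convex loss over a norm ball of linear predictors. The amount by which the training loss of such a predictor can fall below its test loss is usually controlled through the Rademacher complexity of the ball \citep{KP02,BM02}. \citet{AFM20} gave upper and lower bounds on this complexity for every $\ell_p$-norm. Their aim was a sharp analysis of generalization, and they suggested going beyond $\ell_p$-norms.

Even the exact value of the complexity does not achieve that aim, because the step from complexity to generalization is itself lossy. It costs a factor of two, and it charges every sample point the largest slope of the loss. When the hypothesis set is rich enough to fit noise, these losses decide whether the bound says anything. The sharp results known in this regime concern Gaussian features, features that can be replaced by Gaussian ones, or special mixtures, with labels that depend on a few projections.

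This paper gives a sharp analysis in which Rademacher complexity takes the place of the Gaussian model. Each sample point is multiplied by a weight. We prove a generalization bound in terms of the weighted complexities, with leading constant one, for any set of linear predictors (Theorem~\ref{th:upper}). We then show that the same complexities determine the minimum training loss over any convex set, and in particular over a ball of any norm (Theorem~\ref{th:exact}). No model is assumed for the labels. The features need not have independent coordinates, nearly Gaussian projections or concentrated quadratic forms. Some assumption on them is necessary (Appendix~\ref{app:need}), and ours is closed under mixtures.

Section~\ref{sec:prelim} contains the definitions, and Section~\ref{sec:main} the results and their relation to earlier work. The two theorems are proved in Appendices~\ref{app:upper} and~\ref{app:exact}. The remaining proofs are in Appendices~\ref{app:square} and~\ref{app:examples}.

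\section{Preliminaries}
\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm, and $\la A,B\ra=\tr(A^\top B)$. Throughout, $h$ is a standard Gaussian vector in $\Rset^d$, and $G(S)=\E\sup_{w\in S}h\cdot w$ is the Gaussian width of a set $S$.

The sample consists of $m$ independent copies $(x_i,y_i)$ of a pair $(x,y)$, where $x\in\Rset^d$ and $y$ takes at most $k$ values. The conditional law of $y$ given $x$ is arbitrary. The loss $\ell(t,y)$ is convex and $1$-Lipschitz in $t$, with $|\ell(0,y)|\le1$. Real labels and the square loss are treated in Corollary~\ref{cor:square}. The test and training losses are
\[
L(w)=\E\,\ell(w\cdot x,y),\qquad \h L(w)=\avg\ell(w\cdot x_i,y_i).
\]

A \emph{weight} is a real function $u(x,y)$. The \emph{weighted Rademacher complexity} of $S\subseteq\Rset^d$ is
\[
\R_m(u,S)=\E\sup_{w\in S}\avg\sigma_i\,u(x_i,y_i)\,w\cdot x_i ,
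\]
where the expectation is over the sample and independent uniform signs $\sigma_i$. The usual complexity is $\R_m(1,S)$, and the classical bound is
\begin{equation}
\label{eq:classical}
\E\sup_{w\in S}\big[L(w)-\h L(w)\big]\le 2\,\R_m(1,S).
\end{equation}

Let $\ell^*(u,y)=\sup_t[ut-\ell(t,y)]$, which is infinite for $|u|>1$. The \emph{discounted loss} of $w$ relative to $S$ is
\begin{equation}
\label{eq:discounted}
L_S(w)=\sup_{|u|\le1}\Big\{\E\big[u\,w\cdot x-\ell^*(u,y)\big]-\R_m(u,S)\Big\}.
\end{equation}
Without the last term, the supremum equals $L(w)$ and is attained at the \emph{slope} $u_w(x,y)=\ell'(w\cdot x,y)$, where $\ell'$ is the right derivative in $t$. Hence
\begin{equation}
\label{eq:sandwich}
L(w)-\R_m(u_w,S)\le L_S(w)\le L(w).
\end{equation}
The supremum in \eqref{eq:discounted} is unchanged if $u$ may be any random variable defined jointly with $(x,y)$. Indeed, by Jensen's inequality, replacing $u$ by $\E[u\mid x,y]$ can only increase the objective.

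\begin{definition}
\label{def:regular}
A random vector is \emph{elementary with constant $K$} if it has the form $x=\phi(g,\omega)$, where $g$ is a standard Gaussian vector of any dimension, $\omega$ is independent of $g$ and takes finitely many values, each $\phi(\cdot,\omega)$ is a polynomial map, and
\[
\E\|\nabla_g\phi\|^6+\E\big\|\E[x\mid\omega]\big\|^6\le K^6 .
\]
A distribution is \emph{$K$-regular} if it is a limit of laws of such vectors in the Wasserstein distance $W_2$.
\end{definition}

The degree of $\phi$ and the number of values of $\omega$ are unrestricted, so the class is large.

\begin{proposition}
\label{prop:examples}
The following hold.
\begin{enumerate}
\item[(a)] A centered $K$-Lipschitz image of a standard Gaussian vector is $K$-regular.
\item[(b)] A log-concave distribution with covariance at most $I$ and mean of norm at most $1$ is $C\log^6(2d)$-regular, where $C$ is universal.
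\item[(c)] If $\nu_\alpha$ is $K_\alpha$-regular and $\int K_\alpha^6\,d\pi(\alpha)\le K^6$, then the mixture $\int\nu_\alpha\,d\pi(\alpha)$ is $K$-regular.
\end{enumerate}
\end{proposition}

Examples include Student distributions with more than six degrees of freedom, Gaussian vectors with a random covariance of bounded norm, and log-concave vectors with an independent random set of coordinates erased.

\section{Generalization of Linear Hypothesis Sets}
\label{sec:main}

In this section, $x$ is $K$-regular and $T$ is a nonempty subset of the Euclidean unit ball. We set
\[
\Lambda=2+K+\log(dk)+\frac{G(T)}{\sqrt m},\qquad \e=\Lambda^{C}m^{-c},
\]
where $C,c>0$ are suitable universal constants.

\begin{theorem}
\label{th:upper}
We have $\E\sup_{w\in T}\big[L_T(w)-\h L(w)\big]_+\le\e$. In particular, with probability at least $1-\sqrt\e$, every $w\in T$ satisfies
\begin{equation}
\label{eq:slope}
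L(w)\le\h L(w)+\R_m(u_w,T)+\sqrt\e .
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. In comparison with \eqref{eq:classical}, the factor two is gone, and the Lipschitz constant is replaced by the slopes of $w$ at fresh points.

A subset $S$ of $T$ has a smaller discount than $T$, but it can consist of better predictors. The best compromise is
\[
\Theta(T)=\inf_{\emptyset\ne S\subseteq T}\ \sup_{w\in S}L_S(w).
\]
The next theorem shows that this deterministic quantity is the minimum training loss. Once localized, Theorem~\ref{th:upper} therefore loses nothing.

\begin{theorem}
\label{th:exact}
For every $T$, we have $\E\big[\Theta(T)-\inf_{w\in T}\h L(w)\big]_+\le\e$. If $T$ is closed and convex, then
\[
\E\Big|\min_{w\in T}\h L(w)-\Theta(T)\Big|\le\e .
\]
\end{theorem}

The proof is in Appendix~\ref{app:exact}. The quantities $L_S$ and $\Theta$ are defined from the law of $(x,y)$ and do not involve the latent variable $\omega$. For regression we obtain an optimistic rate with constant one.

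\begin{corollary}
\label{cor:square}
Let $y$ be real with $\E y^4\le1$, let $\ell(t,y)=(t-y)^2$, and take $k=1$ in $\Lambda$. Let $\bar\xi_w=(w\cdot x-y)/\sqrt{L(w)}$ be the normalized residual, with $\bar\xi_w=0$ if $L(w)=0$. Then
\[
\E\sup_{w\in T}\Big[\sqrt{L(w)}-\sqrt{\h L(w)}-\R_m(\bar\xi_w,T)\Big]_+\le\e .
\]
\end{corollary}

\subsection{Discussion}

\paragraph{Range of the results.}
The results can be applied after any invertible linear change of variables. For whitened features, the condition on $T$ says that predictions have variance at most one. The ratio $G(T)/\sqrt m$ is the Rademacher complexity that $T$ would have for standard Gaussian features. Thus $\e\to0$ whenever this ratio, $K$ and $\log(dk)$ are at most a small power of $m$. Our exponent $c$ is small and has not been optimized. When the complexity is below $m^{-c}$, the classical bound \eqref{eq:classical} is better.

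Theorems~\ref{th:upper} and~\ref{th:exact} also hold for every distribution on $[-K,K]^d$ that is invariant under sign changes of the coordinates, including discrete ones (Appendix~\ref{app:examples}).

\paragraph{The $\ell_p$ case.}
Suppose that $\|w\|_p\le W$ on $T$. Let $X$ have columns $x_i$, and let $U_w$ be diagonal with entries $u_w(x_i,y_i)$. Theorem~1 of \citet{AFM20}, applied to the weighted points, gives
\[
\R_m(u_w,T)\le \frac{c_pW}{m}\,\E\big\|(XU_w)^\top\big\|_{2,p^*},
\]
where $c_p$ is the factor in that theorem and $\|\cdot\|_{2,p^*}$ is the group norm used there. The expectation is over a fresh sample, with $w$ fixed. By \eqref{eq:slope}, this estimate passes to the generalization gap with no further factor.

\paragraph{Why weights are needed.}
Let $\Sigma$ be the covariance of $x$ given $\omega$. Lemma~\ref{lem:clt} shows that $\R_m(u,S)$ is close to $m^{-1/2}G(\E[u^2\Sigma]^{1/2}S)$. With a single mixture component, this is essentially $(\E u^2)^{1/2}\,\R_m(1,S)$, so one number describes $S$. In general the whole function $u\mapsto\R_m(u,S)$ matters, and a Gaussian model with the same covariance gives the wrong answer.

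For example, let $d=4m$, let $T$ be the unit ball, let $y$ be an independent uniform sign, and let $\ell(t,y)=|t-y|$. For $x=g$ the minimum training loss tends to $0$. For the isotropic vector $x=\omega g$, with $\omega$ uniform on $\{0,\sqrt2\}$, it tends to $1/2$.

\paragraph{Locating the minimizer.}
The first part of Theorem~\ref{th:exact} does not require convexity. Suppose that $T$ is closed and convex, and that $T'\subseteq T$ satisfies $\Theta(T')\ge\Theta(T)+t$ for some $t>0$. Then $T'$ contains an empirical risk minimizer with probability at most $2\e/t$. Taking for $T'$ the predictors whose test loss lies outside an interval gives two-sided bounds on the test loss of the minimizer.

\subsection{Comparison with Previous Work}

Local Rademacher complexities \citep{BBM05} and optimistic rates \citep{SST10} hold for all bounded distributions, but they carry constant or logarithmic factors.

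The closest work is that of \citet{ZKSSS22}, which builds on \citet{KZSS21}. For Gaussian features and labels that depend on a few projections, they bound the Moreau envelopes of the test loss with the sharp constant. They also show that a localized form of their bound is sharp for convex problems. When $\R_m(u,S)=(\E u^2)^{1/2}R$, the discounted loss equals $\sup_{\chi>0}\{\E\ell_\chi(w\cdot x,y)-R^2/(4\chi)\}$, where $\ell_\chi$ is the Moreau envelope \eqref{eq:moreau}. Theorem~\ref{th:upper} then takes the form of their bound. \citet{Sha22} showed that benign overfitting can fail for non-Gaussian features, and \citet{ZDKS23} proved a weighted bound for Gaussian features multiplied by a scalar function of a few coordinates.

Exact asymptotics for Gaussian features follow from the inequality of \citet{Gor85} and its convex converse \citep{Sto13,TOH15}. They are also known for elliptical features \citep{Kar18} and for mixtures with a fixed number of components \citep{Lou21,Dan23,Akh24}. These results often describe the minimizer in more detail than ours do.

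Universality theorems transfer Gaussian formulas to features with independent coordinates \citep{OT18,HS23}. \citet{MS22} allow dependent coordinates when $d$ is proportional to $m$, on sets of directions whose projections are assumed to be nearly Gaussian. \citet{YLTL26} heuristically extend the Gaussian min-max theorem to concentrated non-Gaussian data, and describe the learned score as a non-Gaussian term plus Gaussian noise; see also \citet{ZLTL26}. Lemmas~\ref{lem:cells} and~\ref{lem:compare} prove a decomposition of this kind simultaneously for all predictors. We know of no earlier sharp result for general hypothesis sets that allows arbitrary labels, or unboundedly many components with unrelated covariances.

The proofs use several known ideas: the rotation argument of Maurey and \citet{Pis86}, the Stein kernel of \citet{Cha09} and \citet{NP09}, an energy increment as in \citet{TTV09}, and interpolation with Gaussian perturbations from the theory of spin glasses \citep{Tal11}. The main new step is Lemma~\ref{lem:compare}, whose error depends neither on the number of predictors nor on the temperature of the interpolation.

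\section{Conclusion}

For a large class of feature distributions and arbitrary labels, weighted Rademacher complexities bound the generalization gap of linear predictors with constant one and determine the minimum training loss over convex sets. The optimal size of the error term remains open, as does the extension to predictors with several outputs.

\appendix

\section{Proof of Theorem~\ref{th:upper}}
\label{app:upper}

Appendix~\ref{sec:stein} proves an integration by parts formula that holds in the presence of the label. Appendix~\ref{sec:cells} writes each predictor as $w=v+z$, where $v$ belongs to a small set and $z$ barely sees the non-Gaussian terms of that formula. Appendix~\ref{sec:compare} shows that $z$ may be evaluated on conditionally Gaussian features. Appendix~\ref{sec:minmax} solves the resulting problem.

\subsection{Conventions and standard tools}

Set $s=m^{-c}$ and $\eta=s^8$. The letter $C$ denotes universal constants that do not depend on $c$. We write $a\lesssim b$ for $a\le\Lambda^Cb$, and $a=O(b)$ for $|a|\lesssim b$. A finite set is \emph{small} if the logarithm of its cardinality is $O(s^{-C})$. A quantity is \emph{negligible} if it is $O(s^{-C}m^{-1/4})$. We take $c$ so small that the negligible quantities below are $O(\eta)$.

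Subtracting $\ell(0,y)$ from the loss changes $\h L-L_S$ by at most $m^{-1/2}$ in $L^1$, uniformly in $w$ and $S$. We therefore assume $\ell(0,y)=0$. All index sets are bounded and all random terms are continuous in the index, so inequalities for finite index sets extend by approximation.

We use the following facts. For (T1)--(T3), see \citet{LT91}.
\begin{enumerate}
\item[(T1)] \emph{Symmetrization and contraction.} For independent $X_i$ and $1$-Lipschitz $\varphi$,
\[
\E\sup_f\sum_i\big[\varphi(f(X_i))-\E\varphi(f(X_i))\big]\le2\E\sup_f\sum_i\sigma_if(X_i).
\]
The signs may be replaced by standard Gaussians at the cost of a factor $\sqrt{\pi/2}$.
\item[(T2)] \emph{Sudakov inequalities.} A set $U$ has a Euclidean $\eta$-net of log-cardinality at most $CG(U)^2/\eta^2$. For a seminorm $N$, a subset of the Euclidean unit ball has an $\eta$-net in $N$ of log-cardinality at most $C(\E N(h))^2/\eta^2$. By the Sudakov--Fernique inequality, the expected supremum of a centered Gaussian process is monotone in its increments. In particular, $G(BS)\le\|B\|G(S)$.
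\item[(T3)] \emph{Concentration.} If $f_1,\dots,f_n$ are $a$-Lipschitz functions of a standard Gaussian vector, then $\E\max_j(f_j-\E f_j)\le a\sqrt{2\log n}$.
\item[(T4)] \emph{Matrix series} \citep[Theorem 4.1.1]{Tro15}. For $d_1\times d_2$ matrices $M_j$ and independent standard Gaussians or signs $\gamma_j$,
\[
\E\Big\|\sum_j\gamma_jM_j\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\Big\{\Big\|\sum_jM_jM_j^\top\Big\|,\Big\|\sum_jM_j^\top M_j\Big\|\Big\}^{1/2}.
\]
Hence $\E\|\frac1m\sum_i\gamma_iM_i\|\lesssim m^{-1/2}$ for i.i.d.\ $d\times d$ matrices with $\E\|M_i\|^2\lesssim1$.
\item[(T5)] \emph{Gordon's inequality} \citep{Gor85}. Let $X_{ab}$ and $Y_{ab}$ be Gaussian arrays with equal means. Suppose that $\operatorname{Var}(X_{ab}-X_{a'b'})$ is at least $\operatorname{Var}(Y_{ab}-Y_{a'b'})$ when $a=a'$, and at most that quantity when $a\ne a'$. Then $\E\min_a\max_bX_{ab}\ge\E\min_a\max_bY_{ab}$.
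\end{enumerate}
Fact (T5) is usually stated for centered arrays. Its interpolation proof uses only the signs of the mixed derivatives of $\min\max$ and the fact that the rows of its Hessian sum to zero. Neither is affected by a deterministic shift.

\begin{lemma}
\label{lem:stable}
Let $(x,x',y)$ be jointly distributed, and let $\Delta=\E\sup_{w\in T}\frac1m\sum_i|w\cdot(x_i-x_i')|$. Replacing $x$ by $x'$ changes $\h L$ by at most $\Delta$ in expected supremum over $T$. For $|u|\le1$, $S\subseteq T$ and $w\in T$, it changes $\R_m(u,S)$, $L_S(w)$ and $\Theta(T)$ by at most $2\Delta$.
\end{lemma}
\begin{proof}
Use the same randomized weight for $x$ and $x'$, and note that $\E|w\cdot(x-x')|\le\Delta$.
\end{proof}

Since $\Delta\le\E\|x-x'\|$, we may assume that $x=\phi(g,\omega)$ is elementary. Write
\[
\mu=\E[x\mid\omega],\qquad\Sigma=\operatorname{Cov}(x\mid\omega),\qquad K_\omega^6=\E\big[\|\nabla\phi\|^6\mid\omega\big].
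\]
With $g'$ an independent copy of $g$, let $g^\theta=g\cos\theta+g'\sin\theta$ and $x^\theta=\phi(g^\theta,\omega)$.

\begin{lemma}
\label{lem:rotate}
Let $S$ lie in the ball of radius $2$, and let the $\gamma_i$ be independent standard Gaussians or signs. Then
\[
\E\sup_{w\in S}\Big|\avg\gamma_i\,w\cdot x_i\Big|\lesssim\frac{1+G(S)}{\sqrt m},\qquad
\E\sup_{w\in T}\avg|w\cdot(x_i-x_i^s)|\lesssim s .
\]
Moreover, $\E[\|B(x-\mu)\|^4\mid\omega]^{1/4}\le CK_\omega\|B\|_F$ for every matrix $B$.
\end{lemma}
\begin{proof}
We have $dx^\theta/d\theta=J\dot g$, where $J=\nabla\phi(g^\theta,\omega)$ and $\dot g$ is a standard Gaussian vector independent of $J$. Given the $J_i$ and $\gamma_i$, the vector $\sum_i\gamma_iJ_i\dot g_i$ is Gaussian with covariance at most $\sum_i\gamma_i^2\|J_i\|^2I$. Its expected supremum over $S$ is therefore at most $K\sqrt m\,G(S)$.

Now $x-\mu=\E[x^0-x^{\pi/2}\mid g,\omega]$. The first bound follows by Jensen's inequality and integration over $\theta$, applied to $S\cup(-S)$, together with $\E\|\sum_i\gamma_i\mu_i\|\le K\sqrt m$. The last bound follows in the same way from $\E_{\dot g}\|BJ\dot g\|^4\le3\|J\|^4\|B\|_F^4$. For the second, (T1) gives $\E\sup_T\frac1m\sum_i|w\cdot J_i\dot g_i|\le K+2KG(T)/\sqrt m$, and we integrate over $[0,s]$.
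\end{proof}

By this lemma, (T1) and \eqref{eq:sandwich}, all quantities in the two theorems are $O(1)$. We may thus assume that $m$ exceeds any fixed power of $\Lambda$. By Lemmas~\ref{lem:stable} and~\ref{lem:rotate}, we may also replace $g$ by $g^s$ while keeping $(y,\omega)$, at a cost $O(s)$. We do so, and continue to write $g$ and $x$.

\subsection{Integration by parts with labels}
\label{sec:stein}

Until the end of Lemma~\ref{lem:compare}, we use only the weaker bound $\log k\lesssim1/s$ on the number of labels.

\begin{lemma}
\label{lem:stein}
There are a matrix $\tau$ and a vector $b$, both functions of $(g,\omega,y)$, such that
\begin{equation}
\label{eq:stein}
\E\big[(x-b)\cdot V\big]=\E\sum_{j,l}\tau_{jl}\,\partial_lV_j
\end{equation}
for every bounded vector field $V(x,y,\omega)$ with bounded continuous derivative in $x$. They satisfy $\E[\tau\mid\omega]=\Sigma$, $\E\|\tau\|^3\le K^6$ and $(\E\|b\|^{3/2})^{2/3}\lesssim s^{-2}$. With $Q=\tau-\Sigma$, the seminorm
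\[
N(z)=\sup_{\|e\|\le1}\E|z^\top Qe|+\sup_{\|e\|\le1}\E|e^\top Qz|+\E|b\cdot z|
\]
satisfies $\E N(h)\lesssim s^{-2}$.
\end{lemma}

\begin{proof}
\emph{The identity.} Let $p_y(g,\omega)$ be the conditional probability of the label $y$, and $\pi_y$ the same probability before the replacement of $g$ by $g^s$. For fixed $\omega$,
\[
p_y(g)=\E_{g'}\pi_y(g\cos s+g'\sin s),\qquad \nabla p_y(g)=\cot s\ \E_{g'}\big[g'\,\pi_y(g\cos s+g'\sin s)\big].
\]
A $[0,1]$-valued function $\pi$ of $g'$ with mean $p$ satisfies $\|\E[g'\pi]\|\le p\sqrt{2\log(1/p)}$, by Jensen's inequality for $e^{a\cdot g'}$ under the density $\pi/p$. Hence $\rho=\nabla\log p_y$ satisfies $\E\|\rho\|^2\le2s^{-2}\log k$.

Let $P_t$ be the Ornstein--Uhlenbeck semigroup in $g$. Set $\Phi=\int_0^\infty P_t(\phi-\mu)\,dt$ and $\Gamma=\nabla\Phi=\int_0^\infty e^{-t}P_t\nabla\phi\,dt$. Then $\E[\|\Gamma\|^6\mid\omega]\le K_\omega^6$. Gaussian integration by parts gives
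\[
\E[(x-\mu)f(g)\mid\omega]=\E[\Gamma\nabla f(g)\mid\omega].
\]
Apply this to $f=\sum_yp_y(g)V_j(\phi(g),y,\omega)$. We obtain \eqref{eq:stein} with $\tau=\Gamma\nabla\phi^\top$ and $b=\mu+\Gamma\rho$. Taking $f=\phi_l$ gives $\E[\tau\mid\omega]=\Sigma$. The moment bounds follow from H\"older's inequality.

\emph{A variance bound.} We claim that
\begin{equation}
\label{eq:hs}
\E\la B,Q\ra^2\le CK^4\|B\|_F^2 .
\end{equation}
Condition on $\omega$, let $\|B\|_F=1$, and set $x_0=x-\mu$ and $Y=\Gamma^\top Bx_0$. Since $g\cdot\nabla\Phi_j-\Delta\Phi_j=(x_0)_j$,
\[
\la B,Q\ra=\big(x_0^\top Bx_0-\la B,\Sigma\ra\big)-\big(g\cdot Y-\operatorname{div}Y\big).
\]
By the Gaussian Poincar\'e inequality and Lemma~\ref{lem:rotate}, the first bracket has second moment at most $\E\|\nabla\phi\|^2\|(B+B^\top)x_0\|^2\le CK_\omega^4$. The second has second moment at most $\E\|Y\|^2+\E\|\nabla Y\|_F^2$ \citep[Section 1.3]{Nua06}. Here
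\[
\nabla Y=\Gamma^\top B\nabla\phi+\sum_j(Bx_0)_j\nabla^2\Phi_j .
\]
For a fixed vector $a$, Mehler's formula gives
\[
\nabla^2P_t(a\cdot\phi)(g)=\frac{e^{-2t}}{\sqrt{1-e^{-2t}}}\ \E_{g'}\Big[\nabla\phi\big(e^{-t}g+\sqrt{1-e^{-2t}}\,g'\big)^\top a\;g'^\top\Big].
\]
By Bessel's inequality, the expectation has Frobenius norm at most $\|a\|(P_t\|\nabla\phi\|^2)^{1/2}$. The prefactor integrates to $1$. Thus $\|\sum_ja_j\nabla^2\Phi_j\|_F\le\|a\|J_0(g)$ for all $a$, where $J_0$ has $L^4$-norm at most $K_\omega$. H\"older's inequality and Lemma~\ref{lem:rotate} now bound the second moment of the second bracket by $CK_\omega^4$. Averaging over $\omega$ proves \eqref{eq:hs}.

\emph{The seminorm.} Define $M_j\colon\Rset^d\to L^2$ by $M_je=(Qe)_j$. These maps take values in a space of dimension at most $d^2$, and the first term of $N(h)$ is at most $\|\sum_jh_jM_j\|$. We have $\sum_jM_j^*M_j=\E Q^\top Q$, which has norm at most $4K^4$. For a unit vector $\xi\in L^2$, \eqref{eq:hs} gives $\sum_j\|M_j^*\xi\|^2=\|\E[\xi Q]\|_F^2\le CK^4$. By (T4), the first term of $N(h)$ has mean $O(1)$. The second is treated in the same way with $Q^\top$. The third has mean at most $\E\|b\|$.
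\end{proof}

\subsection{Decomposing the predictors}
\label{sec:cells}

For $\|v\|\le2$, define the seminorm $N_v(z)=N(z)+\E|z^\top\Sigma v|$. It also satisfies $\E N_v(h)\lesssim s^{-2}$. A pair $(v,z)$ is \emph{admissible} if
\[
\|v\|\le2,\qquad\|z\|\le2,\qquad v+z\in T\cup\{0\},\qquad N_v(z)\le\eta .
\]
A \emph{cell} is a nonempty set $Z\subseteq T$, together with a center $v$, such that $(v,z)$ is admissible and $\E|z^\top\Sigma z-z'^\top\Sigma z'|\le\eta$ for all $z,z'\in Z-v$.

\begin{lemma}
\label{lem:cells}
The following hold.
\begin{enumerate}
\item[(a)] Let $N'$ be a seminorm with $\E N'(h)\le M$. There is a set of at most $\exp(CM^2/\eta^2)$ vectors such that, whenever $\|z\|\le2$ and $N'(z)>\eta$, one of these vectors $a$ satisfies $\|z-a\|^2\le\|z\|^2-\eta^2/(16M^2)$.
\item[(b)] For each $v$, any set of points $w\in T$ with $(v,w-v)$ admissible can be partitioned into a small family of cells with center $v$.
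\item[(c)] The set $T$ can be partitioned into a small family of cells.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $N'(z)=\sup_{e\in U}e\cdot z$ with $U$ symmetric. Then $G(U)\le M$, so $U$ has radius at most $2M$. Take an $\eta/4$-net of $U$ by (T2). Some $e$ in the net has $e\cdot z>\eta/2$, and $a=\eta e/(2\|e\|^2)$ has the required property.

(b) Let $\Sigma^{(l)}$ be the value of $\Sigma$ when $\omega=l$, and let $\lambda_l^2$ be the probability of that event. By (T4),
\begin{equation}
\label{eq:series}
\E\Big\|\sum_l\lambda_l\gamma_l\Sigma^{(l)}\Big\|\lesssim1 .
\end{equation}
So the vectors $(\lambda_lz^\top\Sigma^{(l)}z)_l$ with $\|z\|\le2$ form a set of Gaussian width $O(1)$. By (T2), it splits into a small family of sets of diameter at most $\eta$.

(c) Given $w\in T$, start from $v=0$. While $N_v(w-v)>\eta$, replace $v$ by $v+a$, where $a$ is given by (a) for $N_v$. The distance $\|w-v\|$ decreases from at most $1$, so $\|v\|\le2$ throughout, and the process stops within $O(s^{-4}\eta^{-2})$ steps. Each step is chosen from a small set that depends only on $v$. The possible final values of $v$ therefore form a small set. Now apply (b).
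\end{proof}

\subsection{Comparison with a Gaussian mixture}
\label{sec:compare}

Let $\tilde x_i=\Sigma_i^{1/2}\tilde g_i$, where the $\tilde g_i$ are new independent standard Gaussian vectors, and set
\[
\widetilde L(v,z)=\avg\ell(v\cdot x_i+z\cdot\tilde x_i,y_i).
\]

\begin{lemma}
\label{lem:compare}
Let $P$ be a family of admissible pairs whose first components lie in the convex hull of a small subset of the ball of radius $2$. Repetitions are allowed. For every bounded function $r$ on $P$,
\[
\Big|\E\inf_P\big[\h L(v+z)+r\big]-\E\inf_P\big[\widetilde L(v,z)+r\big]\Big|\lesssim s .
\]
This holds for any loss that is $1$-Lipschitz in $t$, which may also depend on $\omega$.
\end{lemma}

\begin{proof}
Take $P$ finite. Let $G_v$ and $G_z$ be the Gaussian widths of the sets of first and second components. Then $G_v\lesssim s^{-C}$ and $G_z\le G(T)+1+G_v\lesssim\sqrt m$.

\emph{The interpolation.} Let $\psi$ be $-\ell$ convolved in $t$ with a centered Gaussian of variance $s^2$. Then $|\psi+\ell|\le s$, $|\psi'|\le1$ and $|\psi''|\le1/s$. Let $\xi\in\Rset^m$ and $h,h'\in\Rset^d$ be independent standard Gaussian vectors. For $\theta\in[0,\pi/2]$ and $\beta>0$, define
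\begin{gather*}
t_i=v\cdot x_i+\cos\theta\ z\cdot x_i+\sin\theta\ z\cdot\tilde x_i+s\xi_i,\\
H(v,z)=\sum_i\psi(t_i,y_i)-mr+s\sqrt m\,h\cdot z+\sqrt m\,h'\cdot v,\qquad
F(\theta)=\frac1{\beta m}\E\log\sum_Pe^{\beta H}.
\end{gather*}
As $\beta\to\infty$, the limits of $-F(0)$ and $-F(\pi/2)$ differ from the two expectations in the lemma by at most $2s+(sG_z+G_v)/\sqrt m\lesssim s$. It suffices to show that $|F'(\theta)|\lesssim s$, uniformly in $\beta$.

In this proof, $\la\cdot\ra$ is the average over $P$ with weights proportional to $e^{\beta H}$. For two independent pairs $(v,z)$ and $(v',z')$ drawn with these weights, $\delta f$ is the difference of the two values of $f$, and $\two{\cdot}$ is $\beta/2$ times the average over both pairs. Differentiation in a parameter gives $\partial\la f\ra=\la\partial f\ra+\two{\delta f\,\delta(\partial H)}$. Write $u_i=\psi'(t_i,y_i)$ and $\psi_i''=\psi''(t_i,y_i)$.

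Let $\E_0$ be the expectation over $(\xi,h,h')$ alone. For a function $q$ on $P$ that does not depend on $\xi$, and a vector function $V$ that does not depend on $h$, Gaussian integration by parts gives
\begin{align}
\E_0\big(\la\psi_i''q\ra+\two{\delta u_i\,\delta(u_iq)}\big)&=s^{-1}\E_0\,\xi_i\la u_iq\ra,\label{eq:ibp1}\\
\E_0\two{\delta z\cdot\delta V}&=(s\sqrt m)^{-1}\E_0\la h\cdot V\ra .\label{eq:ibp2}
\end{align}
Take $q=1$ and $V=z$, and argue in the same way with $h'$. For every value of the remaining variables, we obtain
\begin{equation}
\label{eq:mass}
\E_0\two{\|\delta u\|^2}\le\frac{2m}s,\qquad
\E_0\two{\|\delta z\|^2}\le\frac{G_z}{s\sqrt m}\lesssim\frac1s,\qquad
\E_0\two{\|\delta v\|^2}\le\frac{G_v}{\sqrt m}.
\end{equation}
These bounds do not depend on $\beta$.

\emph{The derivative.} We have $F'(\theta)=\frac1m\sum_i\E\,\la u_iz\ra\cdot(\cos\theta\,\tilde x_i-\sin\theta\,x_i)$. Apply Gaussian integration by parts to $\tilde x_i$, and \eqref{eq:stein} to $x_i$ with $V=\la u_iz\ra$. With $p_i=\tau_iv+\cos\theta\,Q_iz$ and $q_i=z\cdot p_i$, the result is
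\[
F'(\theta)=-\frac{\sin\theta}m\sum_i\E\Big(\la u_i\,b_i\cdot z\ra+\la\psi_i''q_i\ra+\two{\delta(u_iz)\cdot\delta(u_ip_i)}\Big).
\]
Dropping the index $i$, direct expansion gives
\[
\delta(uz)\cdot\delta(up)=\delta u\,\delta(uq)+uu'\,\delta z\cdot\delta p,\qquad
uu'\,\delta z=\delta(u^2z)-\delta u\,(uz+u'z').
\]
Hence
\[
\delta(uz)\cdot\delta(up)=\delta u\,\delta(uq)+uu'\,\delta z^\top\tau\,\delta v+\cos\theta\ \delta z\cdot\delta(u^2Qz)-\cos\theta\ \delta u\ \delta z^\top Q(uz+u'z').
\]
There are thus five contributions to $|F'(\theta)|$.

\begin{enumerate}
\item \emph{The term with $b_i$.} By (T1), it is at most $\eta+\frac4m\E\|\sum_i\sigma_ib_i\|$. Since $(\sum_i\|b_i\|^2)^{1/2}\le(\sum_i\|b_i\|^{3/2})^{2/3}$, this is $\eta+O(s^{-2}m^{-1/3})$.

\item \emph{The terms with $q_i$.} By \eqref{eq:ibp1}, they contribute at most $s^{-1}\E\sup_P\frac1m\sum_i|\xi_iq_i|$. Since $q=z^\top\Sigma v+z^\top Q(v+\cos\theta\,z)$, we have $\E|q|\le4N_v(z)\le4\eta$. By (T1) and (T4), the contribution is $O(\eta/s)$.

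\item \emph{The term with $\delta v$.} By the Cauchy--Schwarz inequality and \eqref{eq:mass}, it is at most $\E\|\tau\|\cdot O\big((G_v/(s\sqrt m))^{1/2}\big)$, which is negligible.

\item \emph{The term with $\delta(u_i^2Q_iz)$.} By \eqref{eq:ibp2}, it is at most $(s\sqrt m)^{-1}\E\sup_P\frac1m\sum_i|h^\top Q_iz|$. Apply (T1) with $h$ fixed, and then (T2) with the sample and the signs fixed. This gives the bound
\[
\frac1{s\sqrt m}\Big(2\E N(h)+2G_z\,\E\Big\|\avg\sigma_iQ_i\Big\|\Big),
\]
which is negligible by Lemma~\ref{lem:stein} and (T4).

\item \emph{The last term.} Let $\Xi_a=\sup\frac1m\sum_i|e^\top Q_iz|^a$, with the supremum over $\|e\|\le1$ and $P$. By (T1) and (T4), $\E\Xi_1\lesssim\eta$. Also $\E\Xi_3\le8\E\|Q\|^3\lesssim1$ and $\Xi_2^2\le\Xi_1\Xi_3$. Hence $\E\sqrt{\Xi_2}\lesssim\eta^{1/4}=s^2$. The contribution is at most
\[
\frac2{\sqrt m}\E\Big(\sqrt{\Xi_2}\ \E_0\two{\|\delta u\|\,\|\delta z\|}\Big)\lesssim\frac{\E\sqrt{\Xi_2}}s\lesssim s,
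\]
where we used \eqref{eq:mass}.
\end{enumerate}
Together these give $|F'(\theta)|\lesssim s$.
\end{proof}

For $S\subseteq T$ and $A\succeq0$, let $W_S(A)=m^{-1/2}G(A^{1/2}S)$. By (T2), for $\lambda\ge0$,
\begin{equation}
\label{eq:W}
A'\preceq A+\lambda I\quad\Longrightarrow\quad W_S(A')\le W_S(A)+\Lambda\sqrt\lambda .
\end{equation}

\begin{lemma}
\label{lem:clt}
For every $S\subseteq T$ and every random variable $u\in[-1,1]$ defined jointly with $(g,\omega)$, we have $|\R_m(u,S)-W_S(\E[u^2\Sigma])|\lesssim s$.
\end{lemma}
\begin{proof}
Round $u$ toward zero to a multiple of $s^2$. By contraction, Lemma~\ref{lem:rotate} and \eqref{eq:W}, both terms change by $O(s)$. Take as label $y=\sigma u$, where $\sigma$ is an independent sign, and as loss $-yt$. The logarithm of the number of labels is $O(1/s)$. We may therefore replace $g$ by $g^s$ once more and apply Lemmas~\ref{lem:stein}--\ref{lem:compare} to this label. With $v$ the center of the cell containing $w$, they give
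\[
\R_m(u,S)=\E\sup_{w\in S}\avg y_i\big[w\cdot\tilde x_i+v\cdot(x_i-\tilde x_i)\big]+O(s).
\]
The centers form a small set and the $y_i$ carry independent signs. By contraction and Lemma~\ref{lem:rotate}, the terms with $v$ are negligible. What remains is $\E W_S(\frac1m\sum_iu_i^2\Sigma_i)$. Conclude with symmetrization, (T4) and \eqref{eq:W}.
\end{proof}

\subsection{The min-max problem for a Gaussian mixture}
\label{sec:minmax}

Fix a small family of cells. Write $\|z\|_i^2=z^\top\Sigma_iz$. Let $\cU\subseteq[-1,1]^m$ be the convex set of vectors $u$ with every $\ell^*(u_i,y_i)$ finite. For $u\in\cU$ and $t\in\Rset^m$, put
\[
\h A(u)=\avg u_i^2\Sigma_i,\qquad D(t,u)=\avg\big[u_it_i-\ell^*(u_i,y_i)\big].
\]

We first split $\cU$ according to the value of $\h A(u)$. By \eqref{eq:series} and the second inequality in (T2), the convex set $\cA=\{\E[a(\omega)\Sigma]:0\le a\le1\}$ has a small $\eta$-net $A_1,\dots,A_n$ in operator norm. By duality, the distance from any $\h A(u)$ to $\cA$ is at most
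\[
\sup_H\Big[\avg\la H,\Sigma_i\ra_+-\E\la H,\Sigma\ra_+\Big],
\]
where $H$ ranges over the unit ball of the trace norm. This has negligible mean by (T1) and (T4). Partition $\cU$ into classes $\cU_j$ according to the nearest $A_j$, and discard empty classes.

Let $\h\eta$ be the least number such that
\begin{equation}
\label{eq:etahat}
\|\h A(u)-A_j\|\le\h\eta,\qquad\avg\big|\|z\|_i^2-\|z'\|_i^2\big|\le\h\eta
\end{equation}
for all $j$, all $u\in\cU_j$, and all $z,z'\in Z-v$ from one cell. The preceding bound, the definition of a cell, (T1) and (T4) give $\E\h\eta\lesssim\eta$.

For each cell $Z$ with center $v$, fix $z_0\in Z-v$. With new independent standard Gaussians $\gamma_i$, define
\[
t_i^Z=v\cdot x_i+\gamma_i\|z_0\|_i,\qquad
\Psi_{Z,j}=\sup_{u\in\cU_j}D(t^Z,u),\qquad
X_Z(z,u)=D\big((v\cdot x_i+z\cdot\tilde x_i)_i,u\big).
\]
By convexity of the loss, $\widetilde L(v,z)=\sup_{u\in\cU}X_Z(z,u)$.

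\begin{lemma}
\label{lem:minmax}
There is a random variable $\Delta\ge0$ with $\E\Delta\lesssim s$ such that, for all cells $Z$ in the family and all classes $\cU_j$,
\begin{align}
\inf_{z\in Z-v}\ \sup_{u\in\cU_j}X_Z(z,u)&\ge\Psi_{Z,j}-W_Z(A_j)-\Delta,\label{eq:low}\\
\sup_{u\in\cU_j}\ \inf_{z\in Z-v}X_Z(z,u)&\le\Psi_{Z,j}-W_Z(A_j)+\Delta,\label{eq:up}
\end{align}
and, for all $w\in Z$ and all nonempty $S\subseteq T$,
\begin{equation}
\label{eq:ident}
\Big|\max_j\big[\Psi_{Z,j}-W_S(A_j)\big]-L_S(w)\Big|\le\Delta .
\end{equation}
\end{lemma}

\begin{proof}
For the first two inequalities, condition on all $(x_i,y_i,\omega_i)$, and let $\h K^2=\frac1m\sum_i\|\Sigma_i\|$. The two left-hand sides and $\Psi_{Z,j}$ are Lipschitz functions of standard Gaussians, with constant $2\h K/\sqrt m$. The pairs $(Z,j)$ form a small set and $\E\h K\le K$. By (T3), it is enough to compare conditional expectations for each pair.

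Let $f(u)=D((v\cdot x_i)_i,u)$ be the conditional mean of $X_Z$. The increments of $X_Z$ have variance $m^{-2}\sum_i\|u_iz-u_i'z'\|_i^2$, and
\begin{align}
\|u_iz-u_i'z'\|_i^2&=\big(u_i\|z\|_i-u_i'\|z'\|_i\big)^2+u_iu_i'\big(\|z-z'\|_i^2-(\|z\|_i-\|z'\|_i)^2\big)\label{eq:inc1}\\
&=(u_i-u_i')\big(u_i\|z\|_i^2-u_i'\|z'\|_i^2\big)+u_iu_i'\|z-z'\|_i^2.\label{eq:inc2}
\end{align}
For $u,u'\in\cU_j$, \eqref{eq:etahat} gives $\frac1m\sum_i|u_iu_i'|\Sigma_i\preceq A_j+\h\eta I$.

\emph{Proof of \eqref{eq:low}.} Let
\[
Y(z,u)=f(u)+\avg u_i\gamma_i\|z\|_i+m^{-1/2}\,z\cdot(A_j+\h\eta I)^{1/2}h .
\]
By \eqref{eq:inc1}, the increments of $X_Z$ have at most the variance of those of $Y$, with equality when $z=z'$. By (T5), \eqref{eq:etahat} and \eqref{eq:W},
\[
\E\inf_z\sup_uX_Z\ge\E\inf_z\sup_uY\ge\E\Psi_{Z,j}-W_Z(A_j)-(1+\Lambda)\sqrt{\h\eta}.
\]

\emph{Proof of \eqref{eq:up}.} Cover $[-1,1]^m$ by at most $(3/s)^m$ cubes of side $s$. In each cube that meets $\cU_j$, pick a point of $\cU_j$ that maximizes $f$ there to within $s$. Restricting $u$ to these points lowers the left-hand side by at most $s+s\sup_z\frac1m\sum_i|z\cdot\tilde x_i|$. By (T1), this has conditional mean $O(s(1+\h K))$.

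For $u$ among the chosen points, and independent standard Gaussians $\zeta_u$, let
\begin{align*}
X'(z,u)&=X_Z(z,u)+\sqrt{\h\eta/m}\ z\cdot h',\\
Y'(z,u)&=D(t^Z,u)+m^{-1/2}\,z\cdot A_j^{1/2}h+\sqrt{18\h\eta/m}\ \zeta_u .
\end{align*}
When $u=u'$, the increments of $X'$ have at least the variance of those of $Y'$, because $\h A(u)+\h\eta I\succeq A_j$. When $u\ne u'$, use \eqref{eq:inc2}, \eqref{eq:etahat} and $\|z-z'\|\le4$. They show that $m$ times the variance of the increment of $X'$ is at most
\[
\avg(u_i-u_i')^2\|z_0\|_i^2+(z-z')^\top A_j(z-z')+36\h\eta,
\]
which is the corresponding quantity for $Y'$. Apply (T5) to $-X'$ and $-Y'$, with $u$ as the outer index:
\[
\E\max_u\inf_zX'\le\E\max_u\inf_zY'\le\E\Psi_{Z,j}-W_Z(A_j)+6\sqrt{\h\eta\log(3/s)} .
\]
Passing from $X'$ back to $X_Z$ costs at most $\Lambda\sqrt{\h\eta}$. All these errors have mean $O(s)$.

\emph{Proof of \eqref{eq:ident}.} For a law $\nu$ of a triple $(t,y,\Sigma)$, let
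\[
M_S(\nu)=\sup_{|u|\le1}\big\{\E_\nu[ut-\ell^*(u,y)]-W_S(\E_\nu[u^2\Sigma])\big\}.
\]
Let $\nu_w$ be the law of $(w\cdot x,y,\Sigma)$, and $\h\nu_Z$ the empirical law of $(t_i^Z,y_i,\Sigma_i)$. In these two cases, $u$ ranges over all random variables and over $\cU$ respectively. By Lemma~\ref{lem:clt}, $M_S(\nu_w)=L_S(w)+O(s)$. By \eqref{eq:etahat} and \eqref{eq:W}, $M_S(\h\nu_Z)$ is within $\Lambda\sqrt{\h\eta}$ of the maximum in \eqref{eq:ident}. It remains to compare $M_S(\nu_w)$ and $M_S(\h\nu_Z)$.

For $\chi\ge0$, the Moreau envelope
\begin{equation}
\label{eq:moreau}
\ell_\chi(t,y)=\sup_{|u|\le1}\big[ut-\ell^*(u,y)-\chi u^2\big]
\end{equation}
is $1$-Lipschitz in $t$ and in $\chi$. Let $\mathcal H=\{H\succeq0:\tr H\le1/s\}$. Then $\max_{H\in\mathcal H}\la H,A'-A\ra=\lambda/s$, where $\lambda$ is the least nonnegative number with $A'\preceq A+\lambda I$. By \eqref{eq:W},
\[
W_S(A')-\Lambda^2s\le\inf_{A\succeq0}\ \max_{H\in\mathcal H}\big\{W_S(A)+\la H,A'-A\ra\big\}\le W_S(A').
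\]
Insert this in the definition of $M_S$. For fixed $A$, the objective is concave in $u$ and linear in $H$, and $\mathcal H$ is compact and convex. The minimax theorem gives
\[
M_S(\nu)=\sup_{A\succeq0}\ \min_{H\in\mathcal H}\big\{\E_\nu\ell_{\la H,\Sigma\ra}(t,y)+\la H,A\ra-W_S(A)\big\}+O(s).
\]
It therefore suffices to compare $\E_\nu\ell_{\la H,\Sigma\ra}(t,y)$ for the two laws, uniformly in $H$, $Z$ and $w\in Z$.

Let $\nu_Z$ be the law of $(t_1^Z,y_1,\Sigma_1)$. Lemma~\ref{lem:compare} for the single pair $(v,w-v)$, together with the definition of a cell, shows that the values for $\nu_w$ and $\nu_Z$ differ by at most $O(s)+\sqrt\eta$.

To compare $\nu_Z$ with $\h\nu_Z$, symmetrize with Gaussians and apply the Sudakov--Fernique inequality, recalling that $\ell_0(0,y)=0$. The expected uniform deviation is at most a constant times the sum of the Gaussian complexities of the three families
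\[
(v\cdot x_i)_i,\qquad(\gamma_i\|z_0\|_i)_i,\qquad(\la H,\Sigma_i\ra)_i,
\]
each with $0$ adjoined. These are negligible by Lemma~\ref{lem:rotate}, (T3) and (T4) respectively, since the family of cells is small.
\end{proof}

\subsection{End of the proof}

Partition $T$ into a small family of cells, and let $\theta_Z=\sup_{w\in Z}L_Z(w)$. By \eqref{eq:low}, and \eqref{eq:ident} with $S=Z$, we have $\widetilde L(v,z)\ge\theta_Z-2\Delta$ for all $z\in Z-v$.

Apply Lemma~\ref{lem:compare} to the pairs of all cells, with $r=-\theta_Z$, together with the pair $(0,0)$, with $r=0$. Since $\h L(0)=\widetilde L(0,0)=0$, we obtain
\begin{equation}
\label{eq:master}
\E\max_Z\sup_{w\in Z}\big[\theta_Z-\h L(w)\big]_+\lesssim s .
\end{equation}
For $w\in Z$, we have $\theta_Z\ge L_Z(w)\ge L_T(w)$. This proves the first claim of Theorem~\ref{th:upper}. The second follows from \eqref{eq:sandwich} and Markov's inequality. \qed

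\section{Proof of Theorem~\ref{th:exact}}
\label{app:exact}

We keep the reductions and notation of Appendix~\ref{app:upper}. Since $\theta_Z\ge\Theta(T)$, the first claim follows from \eqref{eq:master}. For the second, it then suffices to prove that every nonempty $S\subseteq T$ satisfies
\begin{equation}
\label{eq:goal}
\E\min_{w\in T}\h L(w)\le\sup_{w\in S}L_S(w)+O(s).
\end{equation}
Different matrices $A_j$ may favor different parts of $S$. We choose one cell for each $j$, in such a way that convex combinations of their pairs remain admissible.

\emph{Choosing the centers.} For $S'\subseteq S$ and $v\in\Rset^d$, let
\[
f_j(S',v)=\E\sup_{w\in S'}\big[m^{-1/2}\,w\cdot A_j^{1/2}h-s\|w-v\|^2\big].
\]
Let $v_j$ maximize $f_j(S,\cdot)$. Projection onto the unit ball can only increase this function, so we may take $\|v_j\|\le1$. The seminorm $N'=\max_jN_{v_j}$ has Gaussian mean at most
\[
M=1+\E N(h)+K^2\sqrt{2\log(2n)}\lesssim s^{-C}.
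\]
Put $\kappa=\eta^2/(16M^2)$ and $S_j=\{w\in S:N'(w-v_j)\le\eta\}$. By Lemma~\ref{lem:cells}(a), the set $S\setminus S_j$ is covered by a small family of sets
\[
S_{j,a}=\big\{w\in S:\|w-v_j-a\|^2\le\|w-v_j\|^2-\kappa\big\}.
\]
By the choice of $v_j$,
\[
f_j(S_{j,a},v_j)\le f_j(S,v_j+a)-s\kappa\le f_j(S,v_j)-s\kappa .
\]
By (T3), one of the sets $S_j$ and $S_{j,a}$ has a value of $f_j(\cdot,v_j)$ within $O(s^{-C}m^{-1/2})$ of $f_j(S,v_j)$. This error is less than $s\kappa$, since $c$ is small and $m$ exceeds a large power of $\Lambda$. So that set is $S_j$. Hence $S_j$ is nonempty and $W_{S_j}(A_j)\ge W_S(A_j)-5s$.

Split $S_j$ by Lemma~\ref{lem:cells}(b) and use (T3) again. We find a cell $Z_j\subseteq S_j$, with center $v_j$, such that
\begin{equation}
\label{eq:full}
W_{Z_j}(A_j)\ge W_S(A_j)-O(s).
\end{equation}

\emph{Applying the minimax theorem.} Let $P$ be the closed convex hull of all pairs $(v_j,w-v_j)$ with $w\in Z_j$. For $(v,z)\in P$, the convexity of $T$ gives $v+z\in T$. Since $N_v(z)$ is convex in $v$, we also have $N_v(z)\le N'(z)\le\eta$. Lemma~\ref{lem:compare} therefore applies, and
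\[
\E\min_T\h L\le\E\min_P\h L(v+z)\le\E\min_P\widetilde L+O(s).
\]
The function $D((v\cdot x_i+z\cdot\tilde x_i)_i,u)$ is affine in $(v,z)$ and concave in $u$, so the minimum over $P$ and the supremum over $\cU$ can be exchanged. Apply Lemma~\ref{lem:minmax} to the cells $Z_1,\dots,Z_n$. Using \eqref{eq:up}, \eqref{eq:full} and \eqref{eq:ident} in turn,
\begin{align*}
\min_P\widetilde L&\le\max_j\ \sup_{u\in\cU_j}\ \inf_{z\in Z_j-v_j}X_{Z_j}(z,u)\\
&\le\max_j\big[\Psi_{Z_j,j}-W_S(A_j)\big]+\Delta+O(s)
\le\sup_{w\in S}L_S(w)+2\Delta+O(s).
\end{align*}
Taking expectations proves \eqref{eq:goal}. \qed

\section{Proof of Corollary~\ref{cor:square}}
\label{app:square}

Let $c$ be the exponent in Theorem~\ref{th:upper}, and let $B=\lceil m^{c/4}\rceil$. Round $y$ to the nearest multiple $\bar y$ of $1/B$ in $[-B,B]$. Then $\E(y-\bar y)^2\le2/B^2$, and there are at most $3B^2$ labels. The Huber loss
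\[
\ell^B(t,\bar y)=\sup_{|u|\le B}\big[2u(t-\bar y)-u^2\big]
\]
is at most $(t-\bar y)^2$, and Theorem~\ref{th:upper} applies to $\ell^B/(2B^2)$. Hence there is $\Delta\ge0$, with $\E\Delta\lesssim m^{-c/4}$, such that
\[
\avg(w\cdot x_i-\bar y_i)^2\ge\E\big[2u(w\cdot x-\bar y)-u^2\big]-2\R_m(u,T)-\Delta
\]
for all $w\in T$ and all randomized weights $|u|\le B$.

Let $\xi=w\cdot x-y$ and $R=\R_m(\bar\xi_w,T)$. By Lemma~\ref{lem:rotate}, $\E\xi^4\lesssim1$; this bound passes to $W_2$-limits by Fatou's lemma. We may assume $L(w)>0$. Take $u=\alpha\xi1_{|\xi|\le B}$ with $\alpha=(1-R/\sqrt{L(w)})_+$. By contraction, $\R_m(u,T)\le\alpha R\sqrt{L(w)}$. The right-hand side is therefore at least
\[
(2\alpha-\alpha^2)L(w)-2\alpha R\sqrt{L(w)}-O(1/B)-\Delta=\big(\sqrt{L(w)}-R\big)_+^2-O(1/B)-\Delta .
\]
The square root of the left-hand side is at most $\h L(w)^{1/2}+(\frac1m\sum_i(y_i-\bar y_i)^2)^{1/2}$. Taking square roots, the supremum over $w$ and the expectation proves the corollary with exponent $c/8$. \qed

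\section{Proof of Proposition~\ref{prop:examples}}
\label{app:examples}

Polynomials in finitely many Gaussian variables are dense in the Gaussian Sobolev space $\mathbb D^{1,6}$, in finite or infinite dimension \citep[Section 1.2]{Nua06}. So a vector $x$ in this space is $K$-regular if $\E\|\nabla x\|^6+\|\E x\|^6\le K^6$. Indeed, the constants of the approximants converge, and a rescaling by factors tending to $1$ makes them at most $K$. This proves (a).

\citet[Theorem 1.4]{MS24} show that a compactly supported isotropic log-concave measure on $\Rset^d$, $d\ge2$, is the image of Wiener measure under a map $X_1$ with
\[
\E\|\nabla X_1\|^{2j}\le\zeta^j(2j+1)!\,(\log d)^{12j}
\]
for every positive integer $j$, where $\zeta$ is universal and $\nabla$ is the Malliavin derivative. Take $j=3$. Every isotropic log-concave measure is a $W_2$-limit of compactly supported ones. Every measure in (b) is obtained from an isotropic one in dimension $\max(d,2)$ by a linear contraction and a shift of norm at most $1$. This proves (b).

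For (c), finite mixtures are covered by enlarging $\omega$. In general, draw $\alpha_1,\alpha_2,\dots$ independently from $\pi$. By the Poincar\'e inequality, $\nu_\alpha$ has second moment at most $(d+1)K_\alpha^2$. By the strong law, $\frac1n\sum_{j\le n}\nu_{\alpha_j}$ converges almost surely to the mixture, weakly and in second moment, and hence in $W_2$. Also $\frac1n\sum_{j\le n}K_{\alpha_j}^6$ converges to a limit at most $K^6$. Rescale as before. \qed

\paragraph{Sign-invariant features.}
Let $x\in[-K,K]^d$ be invariant under sign changes of the coordinates. Write its $j$th coordinate as $a_j\operatorname{sign}(g_j)$, with $a$ independent of $g$. For $t\in(0,1)$, define $x'$ by replacing $\operatorname{sign}(g_j)$ with $g_j/t$ clipped to $[-1,1]$. By (a) and (c), $x'$ is $K/t$-regular.

Given their absolute values, the coordinates of $x-x'$ have independent uniform signs, and the $j$th is at most $K1_{|g_j|\le t}$ in absolute value. Let $n_j$ count the sample points with $|g_j|\le t$, so that $\E\max_jn_j\le2mt+\log d$. By (T1) and (T2), the quantity $\Delta$ of Lemma~\ref{lem:stable} is at most
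\[
K\sqrt t+\frac{CKG(T)}m\,\E\max_j\sqrt{n_j}\lesssim\sqrt t+m^{-1/2}.
\]
Taking $t$ to be a small negative power of $m$ proves Theorems~\ref{th:upper} and~\ref{th:exact} for $x$, with a smaller $c$.

\section{The Need for an Assumption on the Features}
\label{app:need}

Let $d=100m$, let $y$ be a uniform sign, and let $x=y\sqrt d\,e_J$, where $e_J$ is an independent uniformly chosen basis vector. Then $x$ is isotropic. Take $T=[-d^{-1/2},d^{-1/2}]^d$ and $\ell(t,y)=|t-y|$, so that $G(T)/\sqrt m\le10$.

Let $w$ equal $d^{-1/2}$ on the coordinates seen in the sample and $-d^{-1/2}$ elsewhere. Then $\h L(w)=0$ and $L(w)\ge1.98$. All predictions lie in $[-1,1]$, so $\R_m(u,T)\le1$ whenever $|u|\le1$. Thus, for these features, $L(w)$ exceeds $\h L(w)+\R_m(u_w,T)$ by at least $0.98$ for every $m$, and Theorem~\ref{th:upper} cannot hold for all isotropic distributions.

\end{document}
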